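# Weight Relationships of Fixed Order Do Not Determine the Decoding Threshold of a Linear Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block error rate (BLER) of ORB-type GRAND on a fixed linear code has an inclusion–exclusion expansion whose $g$-th term depends on the code only through its genus-$g$ weight enumerator. We show that, for binary linear codes on the Gaussian channel, no fixed order $g$ determines the BLER, even approximately. For every $g$ and every signal-to-noise ratio (SNR) $s$, we construct two codes whose enumerators agree exactly up to order $g$ and whose rate is arbitrarily close to capacity. ORB-type GRAND without abandonment decodes one of them with arbitrarily small BLER. Maximum likelihood decoding fails on the other with probability arbitrarily close to one, even at SNR $(1+c/g)s$, where $c=c(s)>0$. These codes have small minimum distance. A second construction, at a small positive rate depending on $g$, separates the thresholds of two code sequences with relative distance at least $1/10$. Conversely, for codes of length $N$ and distance proportional to $N$, any order growing faster than $\log N$ determines the threshold.

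**Index Terms.** Block error rate, decoding threshold, GRAND, higher-order weight enumerators, linear block codes, ORBGRAND.

## I. Introduction

Guessing Random Additive Noise Decoding (GRAND) tests error patterns (EPs) until one of them yields a codeword [2]. Its ordered reliability bits (ORB) variants schedule the tests from the ranking of the channel reliabilities [3]. For random codes, their achievable rates and finite-length behavior have been analyzed in detail [4], [5]. For a fixed code, the question is which of its structural statistics govern the BLER.

Wan and Zhang [1] gave an exact formula. They expanded the BLER of ORB-type GRAND in a series whose $j$-th term counts $j$-tuples of codewords by their *weight relationship*, the weights of all their XOR combinations. These counts are the coefficients of the genus-$j$ weight enumerator [9], [10]. For BCH$(127,113)$, they found that two terms, the second evaluated approximately, predict the BLER within $0.5\%$. This raises the question of whether some fixed order predicts the BLER of every linear code.

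The question also concerns maximum likelihood decoding (MLD). The standard upper bounds for a fixed code use order one [6], [7], and second-moment lower bounds use order two [8]. Recent work bounds the weight distribution through erasure performance and deduces reliability on other channels [11], [12]. Hassani, Kudekar, Mondelli and Urbanke [13] determined exactly what erasure capacity alone guarantees. Inequivalent codes can share low-order enumerators: $e_8\oplus e_8$ and $d_{16}^+$ agree up to order two [10]. However, we know of no earlier codes that agree exactly up to an arbitrary prescribed order and have different thresholds.

Our contributions, all for the binary-input Gaussian channel, are as follows.

- **Codes near capacity.** At every SNR and for every $g$, we construct two codes that agree up to order $g$ and have rate near capacity. One is reliable under ORB-type GRAND. The other is unreliable under MLD even with a relative SNR gain of $c(s)/g$ (Theorem 1). These codes have small minimum distance.
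- **Codes of linear distance.** For every $g$, a threshold gap also occurs with relative distance at least $1/10$ (Theorem 2). Here the rate and the gap are positive but small, and depend on $g$.
- **A sufficient order.** Two codes that agree up to order $g$ share a subcode of index at most $(N!)^{1/g}$ after a coordinate permutation. For codes of linear distance, order $\omega(\log N)$ therefore determines the threshold (Theorem 3).

Several ingredients are borrowed. The first construction uses the linearized-polynomial matrices of Delsarte and Gabidulin [14], [15]. Like [13], it places a weak component inside a good code. The second uses a parity twist in the spirit of Cai, Fürer and Immerman [16]. The counting step of Theorem 3 is modeled on counting arguments in edge reconstruction [17].

Section II fixes the notation. Sections III and IV give the two constructions, Section V proves the converse, and Section VI concludes.

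## II. Preliminaries

### A. Channel Model

All codes are binary and linear. At SNR $s$, a codeword $c$ is received as
$$Y_i=\sqrt s\,(-1)^{c_i}+Z_i,$$
where the $Z_i$ are independent standard Gaussians. The capacity in bits is $\mathrm{Cap}(s)$. We identify a word with its support. By symmetry we may send the zero word, so the BLER of MLD is
$$P_{\rm ML}(\mathcal C,s)=\Pr\Big(\sum_{i\in c}Y_i\le0\ \text{ for some } c\in\mathcal C\setminus\{0\}\Big).\tag{1}$$
It is non-increasing in $s$ and does not increase on passing to a subcode.

We use two standard facts [18], [19].

**(F1)** Let $R<\mathrm{Cap}(s)$, and let $\theta<1/2$ have binary entropy below $1-R$. With probability tending to one, a random linear code of rate $R$ has vanishing MLD BLER and relative distance at least $\theta$.

**(F2)** Consider a memoryless channel with finitely many inputs. Suppose that its information density under uniform input has the same law for every input, with finite mean $I$. Then, for fixed $\eta>0$, the error probability tends to one uniformly over all decoders and all length-$n$ codes with at least $2^{n(I+\eta)}$ words.

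### B. ORB-Type GRAND

Let $r_i$ be the rank of $|Y_i|$ in increasing order. An ORB-type decoder has a fixed list of EPs, indexed by rank. It applies them in turn to the hard decisions and stops at the first codeword.

We write $P_{\rm ORB}(\mathcal C,s)$ for the smallest BLER over all orderings of the $2^N$ EPs. By [1, Theorem 5], this minimum is attained by a list ordered by non-increasing average guessing posterior. Clearly $P_{\rm ORB}\ge P_{\rm ML}$.

The next lemma transfers reliability from MLD to ORB-type decoding. It uses the rank companding of [3], [4].

**Lemma 1.** *Let $\mathcal D$ be a fixed code, possibly of length zero. Let $\mathcal B_n$ be codes of growing length and relative distance bounded away from zero, with $P_{\rm ML}(\mathcal B_n,s_0)\to0$. Then, for $s>s_0$,*
$$\limsup_n P_{\rm ORB}(\mathcal D\oplus\mathcal B_n,s)\le P_{\rm ML}(\mathcal D,s).$$

*Proof.* Let $N$ be the total length, let $F$ be the distribution function of $|Y_i|$, and put $\gamma_r=F^{-1}(r/(N+1))$. Order the EPs by the sum of $\gamma_r$ over the flipped ranks. With $\hat Y_i=\operatorname{sgn}(Y_i)\gamma_{r_i}$, this decoder is correct if $\sum_{i\in c}\hat Y_i>0$ for every nonzero $c$ in each of the two summands.

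By exchangeability, $\mathbf E|\hat Y_i-Y_i|$ is the expected Wasserstein-1 distance between the empirical law of the $|Y_i|$ and the uniform law on the $\gamma_r$. Both laws converge to $F$ in this distance, so $\mathbf E|\hat Y_i-Y_i|\to0$. Hence the failure probability on $\mathcal D$ tends to $P_{\rm ML}(\mathcal D,s)$.

On $\mathcal B_n$, use the same noise at both SNRs. Whenever MLD succeeds at $s_0$, every nonzero $c$ satisfies
$$\sum_{i\in c}Y_i>(\sqrt s-\sqrt{s_0})\,|c|=\Omega(N).$$
Since $\sum_i|\hat Y_i-Y_i|=o(N)$ in probability, the failure probability on $\mathcal B_n$ vanishes. ∎

### C. Weight Relationships

The genus-$g$ enumerator of $\mathcal C$ is the polynomial
$$W^{(g)}_{\mathcal C}=\sum_{c^1,\dots,c^g\in\mathcal C}\ \prod_{i=1}^N X_{(c^1_i,\dots,c^g_i)}$$
in variables indexed by $\mathbb F_2^g$. The monomial of a tuple records how often each column occurs. For a given length, this is equivalent to recording the weights of all XOR combinations [1, Section IV-D].

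We write $\mathcal C\equiv_g\mathcal C'$ if $W^{(g)}_{\mathcal C}=W^{(g)}_{\mathcal C'}$. Such codes have the same length, dimension, minimum distance, and enumerators of every order up to $g$. Enumerators multiply under direct sums, so direct sums preserve $\equiv_g$.

## III. Codes Near Capacity

**Theorem 1.** *For every $s>0$ there is $c=c(s)>0$ with the following property. For every $g\ge1$ and $\varepsilon\in(0,1)$, there are arbitrarily long codes $\mathcal C\equiv_g\mathcal C'$ of rate at least $(1-\varepsilon)\mathrm{Cap}(s)$ such that*
$$P_{\rm ORB}(\mathcal C,s)\le\varepsilon,\qquad P_{\rm ML}\big(\mathcal C',(1+c/g)s\big)\ge1-\varepsilon .$$

**Corollary 1.** *Consider any BLER estimate that depends on the code only through its weight relationships of order at most $g$, such as the order-$g$ truncation of [1, Theorem 6]. At every SNR, for MLD and for optimally ordered ORB-type GRAND without abandonment, its worst-case absolute error over linear codes is at least $1/2$.*

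Indeed, the estimate takes the same value on $\mathcal C$ and $\mathcal C'$, and $\varepsilon$ is arbitrary.

To prove the theorem, we couple many copies of one block code through common parity checks. The enumerator will see only the first $g$ moments of the number of words confined to a block. The BLER will depend on its moment of order $1/2$.

### A. Two Multisets of Matrices

**Lemma 2.** *Fix $g\ge1$. For each $b\ge1$ and $m=2b+g+1$, there are multisets $\mathcal M^+,\mathcal M^-$ of binary $m\times m$ matrices, of a common size $L=\Theta(2^{6gb})$, such that:*

(a) *for each $U\in\mathbb F_2^{g\times m}$, the multisets $\{UM:M\in\mathcal M^+\}$ and $\{UM:M\in\mathcal M^-\}$ coincide;*

(b) *$\sum_{M\in\mathcal M^+}|\ker M|^{1/2}=O(L)$;*

(c) *$\Omega(L)$ members of $\mathcal M^-$ have $\dim\ker M\ge b$.*

*The implied constants depend only on $g$.*

*Proof.* Identify $\mathbb F_2^m$ with $\mathbb F_{2^m}$, and consider the linear map $u\mapsto\sum_{i=0}^{g-1}a_iu^{2^i}$ with independent uniform coefficients. Any $t\le g$ linearly independent vectors have independent uniform images, because their Moore matrix has rank $t$.

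For $0\le j<m$, take two independent such maps. Project the range of one and restrict the domain of the other to $m-j$ coordinates. This gives matrices $P'$ of size $m\times(m-j)$ and $P$ of size $(m-j)\times m$, which have the same property on row vectors. Let $\mathcal F_j$ be the multiset of all $2^{2gm}$ products $M=P'P$. Each member has $\dim\ker M\ge j$.

Let $\Xi$ be an $m\times m$ matrix of rank $t\le g$. Averaging first over $P$ gives
$$\mathbf E_{\mathcal F_j}(-1)^{\operatorname{tr}(\Xi M)}=\Pr(\Xi P'=0)=2^{-t(m-j)}.\tag{2}$$
For $x\ne0$, summing (2) over $\Xi=xy^T$ gives $\Pr(Mx=0)\le2^{-m}+2^{j-m}$. Therefore
$$\mathbf E_{\mathcal F_j}|\ker M|\le2+2^j.\tag{3}$$

Now solve the Vandermonde system
$$\sum_{i=0}^g x_i2^{ti}=(2^{tb}-1)2^{-2tb},\qquad t=0,\dots,g.$$
The right sides are at most $2^{-b}$ and are multiples of $2^{-2gb}$. Thus $x_i=O(2^{-b})$. Moreover, every $Qx_i$ is an integer, where $Q$ is $2^{2gb}$ times the absolute determinant of the system.

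Let $\mathcal M^+$ collect the terms with positive coefficient, and $\mathcal M^-$ those with negative coefficient, in the formal sum
$$Q\Big(\mathcal F_0-\mathcal F_b+\sum_{i=0}^g x_i\mathcal F_{2b+i}\Big).$$
By (2), the signed sum of $(-1)^{\operatorname{tr}(\Xi M)}$ is proportional to
$$1-2^{tb}+\sum_i x_i2^{t(2b+i)}=0$$
whenever $\Xi$ has rank $t\le g$.

Taking $\Xi=0$ shows that the two sizes agree. They are $\Theta(Q2^{2gm})=\Theta(2^{6gb})$. Taking $\Xi=\Theta U$, with $\Theta\in\mathbb F_2^{m\times g}$ arbitrary, shows that the multisets in (a) have the same Fourier transform.

By (3) and Jensen's inequality, the sum in (b) is at most
$$Q2^{2gm}\Big(\sqrt3+\sum_i|x_i|\,(2+2^{2b+i})^{1/2}\Big)=O(L).$$
The copies of $\mathcal F_b$ give (c). ∎

### B. The Core Codes

Let $G$ be a $k\times n$ generator matrix of rank $k\ge m$. For $x\in\mathbb F_2^k$, let $\phi(x)$ be the column formed by its first $m$ entries. List $\mathcal M^\pm$ as $M_1^\pm,\dots,M_L^\pm$, and define
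$$\mathcal K^\pm=\Big\{(x_1G,\dots,x_LG):\ \sum_{i=1}^LM_i^\pm\phi(x_i)=0\Big\}.$$

**Proposition 1.** *For every such $G$, we have $\mathcal K^+\equiv_g\mathcal K^-$.*

*Proof.* A $g$-tuple of codewords places $g$ messages in each block $i$. Let $\Phi_i$ be the $m\times g$ matrix of their images under $\phi$. The indicator of the constraint $\sum_iM_i\Phi_i=0$ is
$$2^{-mg}\sum_{U\in\mathbb F_2^{g\times m}}\prod_i(-1)^{\operatorname{tr}(UM_i\Phi_i)}.$$
For $B\in\mathbb F_2^{g\times m}$, let $\Psi(B)$ be the sum, over all $g$-tuples of messages of one block, of $(-1)^{\operatorname{tr}(B\Phi)}$ times the monomial of their encodings. Then
$$W^{(g)}_{\mathcal K^\pm}=2^{-mg}\sum_U\prod_{i=1}^L\Psi(UM_i^\pm).$$
The two products agree for every $U$ by Lemma 2(a). ∎

The words of $\mathcal K^\pm$ confined to block $i$ are the encodings of
$$V_i^\pm=\phi^{-1}(\ker M_i^\pm),\qquad |V_i^\pm|=2^{k-m}|\ker M_i^\pm|.\tag{4}$$

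### C. Error Probability of One Block

Let $p$ be the density of $\mathcal N(\sqrt s,1)$. Following Gallager's analysis with parameter $1/2$ [18], define
$$f(y)=\tfrac12\big(p(y)^{2/3}+p(-y)^{2/3}\big),\qquad 2^{-E_0}=\int p^{2/3}f^{1/2},\qquad \tilde p=2^{E_0}p^{2/3}f^{1/2}.$$
The symmetric channel with output densities $\tilde p(y)$ and $\tilde p(-y)$ has mutual information
$$R_*=\mathbf E_{\tilde p}\log_2(p^{2/3}/f)\in(0,1).$$
Substitution gives
$$E_*:=\mathbf E_{\tilde p}\log_2(\tilde p/p)=E_0-R_*/2.$$
We have $E_*>0$ because $\tilde p\ne p$.

For a subspace $V\subseteq\mathbb F_2^k$, put
$$S(V)=\sum_{x\in V\setminus\{0\}}\ \prod_{i\in xG}\big(p(-Y_i)/p(Y_i)\big)^{2/3}.$$

**Lemma 3.**

(a) *If $G$ is uniformly random, then $\mathbf E\,S(V)^{1/2}\le|V|^{1/2}2^{-nE_0}$.*

(b) *There is $c_1=c_1(s)\ge1$ such that the following holds for fixed $\eta>0$ and $\delta\in[0,1]$. For large $n$, every code $\mathcal B$ of length $n$ and rate at least $R_*+\eta$ satisfies*
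$$P_{\rm ML}(\mathcal B,(1+\delta)s)\ge2^{-n(E_*+c_1\delta+\eta)}.$$

*Proof.* (a) For $x\neq0$, the word $xG$ is uniform. Hence
$$\mathbf E_GS(V)\le|V|\prod_i\frac{f(Y_i)}{p(Y_i)^{2/3}}.$$
Apply Jensen's inequality to the average over $G$, and then average over $Y$.

(b) Apply the maximum-correlation decoder on the tilted channel. By symmetry, its error probability is the $\tilde p^{\otimes n}$-probability of the event in (1). By (F2), this tends to one uniformly in $\mathcal B$.

Let $p_\delta$ be the density of $\mathcal N(\sqrt{(1+\delta)s},1)$. The divergence $\mathbf E_{\tilde p}\log_2(\tilde p/p_\delta)$ is a quadratic polynomial in $\sqrt{1+\delta}$. It is therefore at most $E_*+c_1\delta$ on $[0,1]$ for a suitable $c_1\ge1$.

By the law of large numbers, a subset of the error event with tilted probability at least $1/2$ satisfies
$$\sum_i\log_2\frac{\tilde p(Y_i)}{p_\delta(Y_i)}\le n(E_*+c_1\delta+\eta/2).$$
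Changing measure on this subset proves the bound. ∎

### D. Proof of Theorem 1

Set
$$\beta=\frac{\min\{E_*,R_*,1-R_*\}}{8g},\qquad\delta=\frac{\beta}{8c_1}.$$
Thus $\delta=c/g$, where $c$ depends only on $s$. For large $n$, choose
$$b=\lfloor\beta n\rfloor,\qquad k=m+\lceil n(R_*-3\beta/4)\rceil,\qquad J=\big\lceil2^{n(E_*+\beta/4)}/L\big\rceil.$$
Then $k/n\to R_*+5\beta/4<1$. Also $L=\Theta(2^{6g\beta n})$ and $JL=\Theta(2^{n(E_*+\beta/4)})$, since $E_*\ge8g\beta$.

Let $\mathcal D^\pm$ be the direct sum of $J$ copies of $\mathcal K^\pm$. By Proposition 1, $\mathcal D^+\equiv_g\mathcal D^-$.

*Reliability of $\mathcal D^+$.* For fixed $G$, define
$$\sigma=\sum_{i=1}^L\mathbf E_Y S(V_i^+)^{1/2},\qquad\lambda=L\,\mathbf E_YS(\mathbb F_2^k)^{1/2}.$$
If a word confined to block $i$ causes an error, then $S(V_i^+)\ge1$ on that block. If a word occupying exactly $t\ge2$ blocks causes an error, then the product of $S(\mathbb F_2^k)$ over those blocks is at least one. The blocks have independent noise, so Markov's inequality gives
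$$P_{\rm ML}(\mathcal D^+,s)\le J\Big(\sigma+\sum_{t\ge2}\lambda^t\Big).\tag{5}$$

A random $G$ has rank $k$ except with probability at most $2^{k-n}$. We can therefore fix a $G$ of rank $k$ for which $\sigma$ and $\lambda$ are each at most three times their means. Lemma 2(b), Lemma 3(a) and (4) then give
$$\sigma=O\big(L\,2^{-n(E_*+3\beta/8)}\big),\qquad\lambda=O\big(L\,2^{-n(E_*-5\beta/8)}\big).$$
Consequently,
$$J\sigma=O(2^{-n\beta/8}),\qquad J\lambda^2=O\big(2^{n(6g\beta+3\beta/2-E_*)}\big)=O(2^{-n\beta/2}).$$
Thus (5) tends to zero.

*Failure of $\mathcal D^-$.* By Lemma 2(c) and (4), $\Omega(JL)$ disjoint blocks each support a subcode of dimension at least
$$k-m+b=n(R_*+\beta/4)-O(1).$$
Apply Lemma 3(b) with $\eta=\beta/16$. At SNR $(1+\delta)s$, each of these subcodes causes an error with probability at least $2^{-n(E_*+3\beta/16)}$. These events are independent, and their probabilities sum to $\Omega(2^{n\beta/16})$. Hence $P_{\rm ML}(\mathcal D^-,(1+\delta)s)\to1$.

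*Raising the rate.* Fix $n$ so large that
$$P_{\rm ML}(\mathcal D^+,s)<\varepsilon,\qquad P_{\rm ML}(\mathcal D^-,(1+\delta)s)\ge1-\varepsilon.$$
By (F1) and continuity of capacity, there are arbitrarily long codes $\mathcal B$ of linear distance and rate at least $(1-\varepsilon/2)\mathrm{Cap}(s)$ that are reliable at some $s_0<s$.

Take $\mathcal C=\mathcal D^+\oplus\mathcal B$ and $\mathcal C'=\mathcal D^-\oplus\mathcal B$. These codes agree up to order $g$. For sufficiently long $\mathcal B$, their rate is at least $(1-\varepsilon)\mathrm{Cap}(s)$, and Lemma 1 gives $P_{\rm ORB}(\mathcal C,s)\le\varepsilon$. Finally, $\mathcal C'$ fails whenever its subcode $\mathcal D^-$ does. ∎

## IV. Codes of Linear Minimum Distance

The failures in Theorem 1 come from codewords that are short relative to the block length. We now show that excluding such words does not restore the predictive power of a fixed order.

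**Theorem 2.** *For every $g\ge1$ there are SNRs $0<s_1<s_2$ and two sequences of codes $\mathcal C_N\equiv_g\mathcal C'_N$, with lengths $N\to\infty$, positive limiting rate and minimum distance at least $N/10$, such that*
$$P_{\rm ORB}(\mathcal C_N,s_1)\to0,\qquad P_{\rm ML}(\mathcal C'_N,s_2)\to1.$$

The proof concatenates one outer code with two inner codes that differ by a single sign. Any $g$ codewords can be adjusted to compensate for this sign, but the sign changes the mutual information.

### A. The Inner Codes

Put $q=g+2$ and $\kappa=100g$. Let $k_1,\dots,k_{g+1}$ be the unit vectors of $\mathbb F_2^{g+1}$, and let $k_q$ be their sum. The only linear relation among these $q$ vectors is that all of them sum to zero.

For $z\in\{0,1\}$, set $z_1=z$ and $z_2=\dots=z_q=0$. The inner code $\mathcal X_z$ has one coordinate for each triple
$$(i,\xi,\zeta)\in\{1,\dots,q\}\times\mathbb F_2^{g+1}\times\mathbb F_2^\kappa\quad\text{with}\quad\langle k_i,\xi\rangle=z_i.$$
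Its length is $n_0=q2^{g+\kappa}$. A message $(a,u)$, with $a\in\mathbb F_2$ and $u=(v,w)\in\mathbb F_2^{g+1}\times\mathbb F_2^\kappa$, is encoded at that coordinate as
$$a+\langle v,\xi\rangle+\langle w,\zeta\rangle.$$

Summing characters over each of the $q$ hyperplanes shows that the weight of the encoding is
$$\frac{n_0}2\big(1-(-1)^a\rho_z(u)\big),\qquad
\rho_z(u)=\begin{cases}1,&u=0,\\(-1)^{z_i}/q,&u=(k_i,0),\\0,&\text{otherwise.}\end{cases}\tag{6}$$
In particular, a message with $u\ne0$ has weight at least $n_0/3$.

Let $I_z(\nu)$ be the mutual information in bits between a uniform word of $\mathcal X_z$ and the channel output, at total SNR $\nu=n_0s$.

**Lemma 4.** *The functions $I_0$ and $I_1$ are real analytic on $(0,\infty)$ and are not identical.*

The proof is in the Appendix. It follows that $I_0\ne I_1$ at some point of $(4,8)$. Write $I_+$ for the larger and $I_-$ for the smaller function near that point. By continuity, we can choose $4<\nu_0<\nu_1<\nu_2<8$ and $R$ such that
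$$I_-(\nu_2)<R<I_+(\nu_0).\tag{7}$$

Given $u$, the bit $a$ is sent at SNR $\nu$. Thus $\mathrm{Cap}(\nu)\le I_z(\nu)\le\nu/(2\ln2)$, and so $1/2<R<6$.

### B. The Outer Code

Let $n$ be even, and put $K=\lfloor n(R-1/2)\rfloor$. By (F1), choose codes $\mathcal A\subset\mathbb F_2^n$ of dimension $n/2$ such that $P_{\rm ML}(\mathcal A,4)\to0$ and both $\mathcal A$ and $\mathcal A^\perp$ have distance at least $n/10$.

For $j=1,\dots,n$, choose independent uniform linear maps
$$\psi_j:\mathbb F_2^K\to\mathbb F_2,\qquad u_j=(v_j,w_j):\mathbb F_2^K\to\mathbb F_2^{g+1}\times\mathbb F_2^\kappa.$$
The code $\mathcal C^{(z)}$ has messages $(\alpha,\mu)\in\mathcal A\times\mathbb F_2^K$. Its $j$-th block is the $\mathcal X_z$-encoding of
$$\big(\alpha_j+\psi_j(\mu),\ u_j(\mu)\big).$$
Its length is $N=nn_0$. The same $\mathcal A$ and the same maps are used for both values of $z$.

**Lemma 5.** *With probability tending to one, both of the following hold.*

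(a) *For every $\mu\neq0$, at least $n/2$ of the $w_j(\mu)$ are nonzero.*

(b) *For every $h\le g$, all linearly independent $\mu_1,\dots,\mu_h$, and all $y^1,\dots,y^h\in\mathcal A^\perp$ that are not all zero, some $j$ satisfies $\sum_iy^i_jw_j(\mu_i)\ne0$.*

*Proof.* Property (a) fails with probability at most $2^{K+n-\kappa n/2}$.

For fixed data in (b), at least $n/10$ indices $j$ have some $y_j^i=1$. At these indices the sums are independent and uniform in $\mathbb F_2^\kappa$. Hence (b) fails with probability at most $g2^{g(K+n)-\kappa n/10}$.

Both bounds vanish because $K\le6n$ and $\kappa=100g$. ∎

Under (a), words with $\mu\ne0$ have weight at least $N/6$. Nonzero words with $\mu=0$ have weight at least $N/10$. Both codes therefore have distance at least $N/10$, dimension $n/2+K$, and rate tending to $R/n_0$.

### C. Equality of the Weight Relationships

**Proposition 2.** *Under Lemma 5, $\mathcal C^{(0)}\equiv_g\mathcal C^{(1)}$.*

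*Proof.* Fix a subspace $\mathcal S\subseteq\mathbb F_2^K$ of dimension at most $g$. We construct a linear map $\lambda:\mathcal S\to\mathcal A$ such that
$$(-1)^{\lambda_j(\mu)}\rho_1(u_j(\mu))=\rho_0(u_j(\mu))\qquad\text{for all }j\text{ and all }\mu\in\mathcal S.\tag{8}$$

Any $g+1$ of the $k_i$ are independent. Hence $v_j(\mathcal S)$ contains at most $g$ of them, and those are independent. Choose $\tau_j$ such that $\langle k_i,\tau_j\rangle=\mathbf 1(i=1)$ for every $k_i\in v_j(\mathcal S)$.

For arbitrary $\sigma_j\in\mathbb F_2^\kappa$, put
$$\lambda_j(\mu)=\langle v_j(\mu),\tau_j\rangle+\langle w_j(\mu),\sigma_j\rangle.$$
This satisfies (8) by (6), because the second term vanishes whenever $\rho_z(u_j(\mu))\ne0$.

It remains to choose the $\sigma_j$ so that $\lambda(\mathcal S)\subseteq\mathcal A$. The second term defines a linear map
$$(\mathbb F_2^\kappa)^n\longrightarrow\operatorname{Hom}(\mathcal S,\mathbb F_2^n/\mathcal A).$$
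Fix a basis $\mu_1,\dots,\mu_h$ of $\mathcal S$. A linear functional on the target is then a tuple $y^1,\dots,y^h\in\mathcal A^\perp$. It annihilates the image exactly when $\sum_iy_j^iw_j(\mu_i)=0$ for every $j$. By Lemma 5(b), only the zero functional does so. The map is therefore onto, and we can cancel the first term modulo $\mathcal A$.

Fix one such $\lambda$ for each $\mathcal S$. Send a tuple of messages $(\alpha^i,\mu^i)_{i\le g}$ of $\mathcal C^{(0)}$ to the tuple $(\alpha^i+\lambda(\mu^i),\mu^i)_{i\le g}$ of $\mathcal C^{(1)}$, where $\mathcal S$ is the span of the $\mu^i$. This is a bijection. By linearity of $\lambda$, (6) and (8), it preserves the weight of every XOR combination. ∎

### D. Proof of Theorem 2

Put $s_i=\nu_i/n_0$. Let $\mathcal C_N$ use the inner code with information $I_+$, and let $\mathcal C'_N$ use the other. Each inner code defines a memoryless channel. By linearity, its information density has the same law for every input. Thus (7) and (F2) give $P_{\rm ML}(\mathcal C'_N,s_2)\to1$.

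For $\mathcal C_N$, send zero at SNR $s_0$. Words with $\mu=0$ cause an error with probability $P_{\rm ML}(\mathcal A,\nu_0)\to0$.

For $\mu\ne0$, the $n$ inner messages are independent and uniform over the ensemble. Let $\imath(Y)$ be the information density of the zero word, in bits. Given $Y$, Markov's inequality shows that such a competitor is at least as likely as zero with probability at most $2^{-\imath(Y)}$. These competitors therefore contribute at most
$$\mathbf E\min\{1,2^{nR-\imath(Y)}\}$$
to the ensemble-average BLER. This tends to zero, since $\imath(Y)/n\to I_+(\nu_0)>R$ in probability.

We can thus fix maps that satisfy Lemma 5 and give $P_{\rm ML}(\mathcal C_N,s_0)\to0$. Lemma 1 gives $P_{\rm ORB}(\mathcal C_N,s_1)\to0$, and Proposition 2 gives the equality of enumerators. ∎

## V. An Order That Suffices

We finally bound the discrepancy between any two codes that agree up to order $g$.

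**Theorem 3.** *Let $\mathcal C\equiv_g\mathcal C'$ have length $N$ and minimum distance $d$. After a coordinate permutation of one code, their intersection has index at most $(N!)^{1/g}$ in each. Moreover, for all $s,\delta>0$,*
$$P_{\rm ML}\big(\mathcal C',(1+\delta)^2s\big)\le P_{\rm ML}(\mathcal C,s)+(N!)^{1/g}e^{-2\delta sd}.\tag{9}$$

*Proof.* Every $g$-tuple in $\mathcal C$ has the same multiset of columns as some $g$-tuple in $\mathcal C'$. It therefore lies in $\mathcal C\cap\pi\mathcal C'$ for some permutation $\pi$. Hence
$$|\mathcal C|^g\le\sum_\pi|\mathcal C\cap\pi\mathcal C'|^g.$$
Since $|\mathcal C|=|\mathcal C'|$, the largest term proves the first assertion. Apply that permutation and put $\mathcal C_0=\mathcal C\cap\mathcal C'$.

Send a uniform word of $\mathcal C'$ at SNR $s$, and list the most likely word in each coset of $\mathcal C_0$. The list has at most $(N!)^{1/g}$ entries. It misses the sent word with probability $P_{\rm ML}(\mathcal C_0,s)\le P_{\rm ML}(\mathcal C,s)$. Conditioning on the output gives, for $\gamma>0$,
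$$\Pr(\text{the sent word has posterior at most }\gamma)\le P_{\rm ML}(\mathcal C,s)+(N!)^{1/g}\gamma.\tag{10}$$
By symmetry, this also holds when zero is sent.

Now use the same noise at both SNRs. An error at $(1+\delta)^2s$ supplies a nonzero $c\in\mathcal C'$ for which the outputs at SNR $s$ satisfy
$$2\sqrt s\sum_{i\in c}Y_i\le-2\delta s|c|\le-2\delta sd.$$
The left side is the natural logarithm of the posterior ratio of zero to $c$. The posterior of zero is therefore at most $e^{-2\delta sd}$, and (10) gives (9). ∎

**Corollary 2.** *Let $\mathcal C_N\equiv_{g_N}\mathcal C'_N$ have distance at least $\theta N$, where $\theta>0$ is fixed, and fix $s>0$.*

(a) *If $g_N/\log N\to\infty$ and $P_{\rm ML}(\mathcal C_N,s)\to0$, then $P_{\rm ORB}(\mathcal C'_N,s')\to0$ for every $s'>s$. In particular, the two sequences have the same decoding threshold.*

(b) *If $g_N/(\sqrt N\log N)\to\infty$, then $P_{\rm ML}(\mathcal C_N,s)-P_{\rm ML}(\mathcal C'_N,s)\to0$.*

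*Proof.* For (a), the last term in (9) vanishes for every fixed $\delta>0$. Choose $(1+\delta)^2s<s'$ and apply Lemma 1.

For (b), take
$$\delta=\frac{N\ln N/g_N+N^{1/4}}{2s\theta N}.$$
The last term in (9) is then at most $e^{-N^{1/4}}$. The output laws at SNRs $s$ and $(1+\delta)^2s$ differ in total variation by at most $\delta\sqrt{sN}\to0$. Apply (9) in both directions. ∎

## VI. Conclusion

Exact knowledge of the weight relationships up to a fixed order does not determine whether a linear code is decodable on the Gaussian channel. This holds near capacity at every SNR. At a small positive rate, it also holds for codes of linear distance. The accuracy of low-order expansions for particular codes, such as the BCH code in [1], must therefore rest on further properties of those codes.

The constructions are asymptotic and make no claim about practical lengths. The gap in Theorem 1 decreases with $g$, and the gap in Theorem 2 is not explicit. We have not determined whether a gap independent of $g$ is possible. For codes of linear distance, the required order is unbounded and every order $\omega(\log N)$ suffices. Its exact growth remains open.

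## Appendix: Proof of Lemma 4

We work in nats. Let $b_x$ be the unit-norm antipodal signal of the inner message $x=(a,u)$. By (6),
$$\langle b_x,b_{x'}\rangle=(-1)^{a+a'}\rho_z(u+u').\tag{11}$$

*Analyticity.* By symmetry,
$$I_z(\nu)=-\mathbf E\ln\mathbf E_x\,e^{\langle b_x-b_0,V\rangle},\qquad V\sim\mathcal N(\nu b_0,\nu I).$$
The integrand does not depend on $\nu$ and grows at most linearly in $V$. The Gaussian density is holomorphic for $\operatorname{Re}\nu>0$, with locally uniform Gaussian decay. Hence $I_z$ is real analytic.

*Expansion at zero.* For a standard Gaussian vector $Z$, put
$$\Lambda_z=\mathbf E_x\exp\big(\sqrt\nu\langle b_x,Z\rangle-\nu/2\big).$$
Then $I_z=\nu/2-\mathbf E[\Lambda_z\ln\Lambda_z]$. Uniformly for $y\ge0$,
$$y\ln y=(y-1)+\sum_{j=2}^{2q}\frac{(-1)^j(y-1)^j}{j(j-1)}+O(|y-1|^{2q+1}).\tag{12}$$
As $\nu\to0$, we have $\mathbf E|\Lambda_z-1|^{2q+1}=O(\nu^{q+1/2})$.

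For independent uniform messages $x_1,\dots,x_j$, Gaussian integration gives
$$\mathbf E(\Lambda_z-1)^j=\sum_{T\subseteq\{1,\dots,j\}}(-1)^{j-|T|}\,\mathbf E\exp\Big(\nu\sum_{\substack{i<l\\ i,l\in T}}\langle b_{x_i},b_{x_l}\rangle\Big).$$
The coefficient of $\nu^h$ is thus a sum over loopless multigraphs with $j$ vertices, $h$ edges and no isolated vertex. Each graph contributes a positive multiple of the expected product of (11) over its edges.

Averaging over the bits $a$ removes every graph with a vertex of odd degree. In a remaining graph, label each edge by the sum of the $u$-values at its ends. A nonzero term has all labels in $\{0,(k_1,0),\dots,(k_q,0)\}$. The labels sum to zero because all degrees are even. Hence the multiplicities of $k_1,\dots,k_q$ all have the same parity.

A term depends on $z$ only if these multiplicities are odd, which requires $h\ge q$. If $h=q$, each $k_i$ occurs exactly once. Every cycle has label sum zero, and no proper nonempty subset of the $k_i$ does. The graph is therefore a single $q$-cycle, and $j=q$. Such terms exist, and each equals $(-1)^zq^{-q}$.

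It follows that, for some $A>0$ and each $j\le2q$,
$$\mathbf E(\Lambda_0-1)^j-\mathbf E(\Lambda_1-1)^j=A\,\mathbf 1(j=q)\,\nu^q+O(\nu^{q+1}).$$
Substitution into (12) gives
$$I_0(\nu)-I_1(\nu)=\frac{(-1)^{q+1}A}{q(q-1)}\,\nu^q+O(\nu^{q+1/2}),$$
which is nonzero for small $\nu>0$. ∎
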